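# A short proof of the information bounds for Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

How precisely can an expectation be estimated from a run of a Gibbs sampler when nothing else is known about the target? Greenwood, McKeague and Wefelmeyer (1998) answered this question for square-integrable functions, assuming that the sampler is positive Harris recurrent and that the random sweep operator has a spectral gap. We give a short, self-contained proof under these assumptions. The likelihood ratio is a rational function of the local parameter, and evaluating it at an imaginary point yields both asymptotic normality of the score and the convolution theorem. One argument covers deterministic and random sweep. It also corrects a sign in the bound for random sweep, which lies between the bound for deterministic sweep and twice that bound.

## 1 Introduction

A Gibbs sampler for a distribution $\pi$ redraws one component at a time from its conditional distribution. The components are visited in a fixed cycle or at random, and the output is used to estimate an expectation $\pi f$.

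Comparisons of the two sweeps usually concern the rate of convergence or the variance of the empirical average. For the first, see Gaitonde and Mossel (2024) and Kwon (2026). For the second, with two components, see Andrieu (2016), Berg, Zhu and Clayton (2019) and Qin (2022). Greenwood, McKeague and Wefelmeyer (1998), henceforth GMW, asked instead for the smallest asymptotic variance of any regular estimator. Their Theorem 1 identifies this *information bound* under deterministic sweep as
$$\langle f-\pi f,\,(I-Q)^{-1}(f-\pi f)\rangle ,$$
where $Q$ is the transition operator of the *random* sweep. Their Theorem 2 treats random sweep.

The original proof is the only one we know. It passes through Hellinger differentiability to the local asymptotic normality theorem of Höpfner (1993), and then applies the version of Hájek's (1970) convolution theorem in Greenwood and Wefelmeyer (1990). It expands the resolvent by counting and rearranging products of projections. Random sweep needs a second perturbation expansion and a long operator calculation.

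We assume throughout our main results that $f$ is square-integrable, $Q$ has a spectral gap and the sampler is positive Harris recurrent. The proof has three parts.

- The exact likelihood ratio, continued to complex parameters, gives local asymptotic normality and the convolution theorem together. We invoke no central limit theorem and no general theorem on statistical experiments.
- The series for the resolvent telescopes. This also proves that it converges in operator norm.
- Random sweep differs from deterministic sweep by one conditional variance, the information lost by not knowing which component was updated.

The last point shows that Theorem 2 of GMW has a sign error. We prove the corrected statement, which implies their lower bound, and give a four-state counterexample to their formula for the minimum.

Several of the ideas are classical. Substituting an imaginary local parameter is the device of Bickel's proof of the convolution theorem; see Roussas (1972), Droste and Wefelmeyer (1984) and Bickel, Klaassen, Ritov and Wellner (1993). Janssen and Ostrovski (2013) review this and other proofs. In Bickel's proof, local asymptotic normality is assumed and the substitution is made in the limit. We make it before passing to the limit, where it also proves normality, much as in Curtiss (1942) and McLeish (1974). The conditional variance is an instance of the missing information principle (Louis, 1982), and our recursion is of the kind used to count non-backtracking walks.

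Section 2 introduces the model and states the part of the argument common to both sweeps. Sections 3 and 4 give the two bounds, Section 5 compares them, and Section 6 contains the counterexample. All proofs are in Section 7. Statement numbers in GMW refer to the preprint version.

## 2 Preliminaries

Let $\pi$ be a distribution on a product $E=E_1\times\dots\times E_k$ of measurable spaces, with $k\ge2$. Fix a conditional distribution $p_j(x_{-j},dx_j)$ of the $j$-th component given the others, and put
$$Q_j(x,dy)=p_j(x_{-j},dy_j)\,\varepsilon_{x_{-j}}(dy_{-j}),\qquad Q=\frac1k\sum_{j=1}^kQ_j .$$
Operators act on $L_{2,0}(\pi)=\{h\in L_2(\pi):\pi h=0\}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Each $Q_j$ is a conditional expectation, hence an orthogonal projection. Thus $Q$ is selfadjoint and $0\le Q\le I$. We fix $f\in L_2(\pi)$ and write $\bar f=f-\pi f$ and $\sigma_f^2=\|\bar f\|^2$.

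**The two sweeps.** At time $i$ the sampler draws $X^i$ from $Q_{J_i}(X^{i-1},\cdot)$. Under *deterministic sweep*, $J_i$ cycles through $1,\dots,k$, and we set $m=k$. Under *random sweep*, the $J_i$ are independent and uniform and are not recorded, and we set $m=1$. In both cases $X^0,X^m,X^{2m},\dots$ is a homogeneous chain with invariant law $\pi$. We call the sampler positive Harris recurrent if this chain is.

We observe $X^0,\dots,X^n$, with $n$ a multiple of $m$. Under deterministic sweep this is equivalent to observing every $k$-th state. The law of $X^0$ is either the target or an arbitrary law that does not vary with the target. We write $P$ and $\mathbb E$ for the law of the chain and its expectation, and $\mathbb E_\pi$ when $X^0\sim\pi$.

For random sweep we take the diagonal of each $E_j\times E_j$ to be measurable, as is implicit in the formulas of GMW. Put
$$r_j(x)=Q_j(x,\{x\}),\qquad r=\sum_{j=1}^k r_j .$$
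The conditional law of $J_i$ given $(X^{i-1},X^i)$ is then explicit. If the state has changed, $J_i$ is the component that changed. If $X^{i-1}=X^i=x$, then $J_i=j$ with probability $r_j(x)/r(x)$. We always use this version.

**The local model.** Let $H$ be the space of bounded measurable $h$ with $\pi h=0$. It is dense in $L_{2,0}(\pi)$. For $h\in H$ and small real $\theta$, Bayes' formula shows that the $j$-th update for the target $(1+\theta h)\pi$ is
$$Q_j(x,dy)\,\frac{1+\theta h(y)}{1+\theta Q_jh(x)} .$$
Under either sweep, the likelihood ratio of the $i$-th observed transition is therefore $\ell_i(\theta)$, where
$$\ell_i(z)=\mathbb E\Big(\frac{1+zh(X^i)}{1+zQ_{J_i}h(X^{i-1})}\,\Big|\,X^{i-1},X^i\Big). \tag{2.1}$$
The conditional expectation is a convex combination of at most $k$ terms, and it can be omitted under deterministic sweep. The score is
$$\xi_i(h)=\ell_i'(0)=\mathbb E\big(h(X^i)-Q_{J_i}h(X^{i-1})\mid X^{i-1},X^i\big). \tag{2.2}$$
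Define
$$\Delta_n(h)=n^{-1/2}\sum_{i=1}^n\xi_i(h),\qquad \langle h,h'\rangle_*=\frac1m\sum_{i=1}^m\mathbb E_\pi\,\xi_i(h)\xi_i(h').$$
The same formulas define $\langle\cdot,\cdot\rangle_*$ on $L_{2,0}(\pi)$, and $\|h\|_*\le2\|h\|$. The star stands for $(d)$ or $(r)$ according to the sweep. The scores are martingale differences, so these are the inner products (3.8) and (4.5) of GMW.

Let $P_{nh}$ be the law of the observations when the target is $\pi_{nh}=(1+n^{-1/2}h)\pi$. An estimator $T_n$ is *regular* with limit $L$ if
$$n^{1/2}(T_n-\pi_{nh}f)\Rightarrow L\quad\text{under }P_{nh}\text{ for every }h\in H.$$
A *gradient* of $\pi f$ is a function $g\in L_{2,0}(\pi)$ with
$$\langle h,\bar f\rangle=\langle h,g\rangle_*\quad\text{for all }h\in H, \tag{2.3}$$
and the *information bound* is $B=\|g\|_*^2$.

**Proposition 1.** *Let the sampler, with either sweep, be positive Harris recurrent.*

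(a) *Local asymptotic normality holds: for $h\in H$, under $P$,*
$$\log\frac{dP_{nh}}{dP}=\Delta_n(h)-\tfrac12\|h\|_*^2+o_P(1),\qquad \Delta_n(h)\Rightarrow N(0,\|h\|_*^2).$$

(b) *If $\pi f$ has a gradient, the limit law of every regular estimator is the convolution of $N(0,B)$ with a probability distribution.*

As in GMW, (b) is the sense in which $B$ is the minimal asymptotic variance. For completeness we add that $B$ cannot be replaced by a larger number.

**Proposition 2.** *Under the assumptions of Proposition 1(b), some regular estimator has limit law $N(0,B)$.*

The estimator we construct depends on $\pi$, which the definition of regularity permits. It is not meant as a practical procedure.

Apart from elementary probability and operator theory, we use three standard results.

- *The ergodic theorem.* Along a positive Harris recurrent chain with invariant law $\pi$, the averages of a bounded measurable function $\psi$ converge almost surely to $\pi\psi$, for every initial law (Meyn and Tweedie, 1993, Theorem 17.1.7).
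- *Vitali's theorem.* If uniformly bounded holomorphic functions on an open disc converge on a real interval inside it, then they converge on the whole disc to a holomorphic function (Titchmarsh, 1939, Section 5.21).
- *Lévy's continuity theorem.* A pointwise limit of characteristic functions that is continuous at $0$ is a characteristic function, and the corresponding laws converge weakly.

## 3 Deterministic sweep

By Proposition 1, it remains to compute the inner product and solve (2.3).

**Lemma 1.** *For $h\in L_{2,0}(\pi)$, we have $\|h\|_{(d)}^2=\langle h,(I-Q)h\rangle$.*

To expand the inverse of $I-Q$, put
$$W_s=\sum_{\substack{j_1,\dots,j_s=1\\ j_a\ne j_{a+1}}}^kQ_{j_1}\cdots Q_{j_s}.$$

**Lemma 2.** *If $\|Q\|<1$, then $(I-Q)^{-1}=I+\sum_{s\ge1}(k-1)^{-s}W_s$, with convergence in operator norm.*

These lemmas lead to Theorem 1 of GMW.

**Theorem 1.** *Let $f\in L_2(\pi)$, and let $\|Q^t\|<1$ for some $t$. Under deterministic sweep, the gradient of $\pi f$ and the information bound are*
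$$g_{(d)}=(I-Q)^{-1}\bar f=\bar f+\sum_{s=1}^\infty\frac{W_s\bar f}{(k-1)^s},$$
$$B_{(d)}=\langle\bar f,(I-Q)^{-1}\bar f\rangle=\sigma_f^2+\sum_{s=1}^\infty\frac{\langle\bar f,W_s\bar f\rangle}{(k-1)^s}.$$
*Neither depends on the order of the sweep. If the sampler is also positive Harris recurrent, then local asymptotic normality holds, and $B_{(d)}$ is the minimal asymptotic variance of regular estimators in the sense of Propositions 1(b) and 2.*

## 4 Random sweep

Following GMW, define
$$Sh=\frac1k\sum_{i,j=1}^kQ_i(R_{ij}Q_jh),\qquad R_{ij}=\delta_{ij}r_j-\frac{r_ir_j}{r},$$
with $0/0=0$. The matrix $R$ is bounded and symmetric, and its rows sum to zero. Hence $S$ is bounded and selfadjoint on $L_2(\pi)$ and annihilates constants, so it acts on $L_{2,0}(\pi)$.

**Lemma 3.** *For $h\in L_{2,0}(\pi)$, we have $\|h\|_{(r)}^2=\langle h,(I-Q-S)h\rangle$. Moreover, $0\le S\le\frac12(I-Q)$.*

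The next theorem is the corrected form of Theorem 2 of GMW. The second of its alternative hypotheses is the one used there.

**Theorem 2.** *Let $f\in L_2(\pi)$, and let $\|Q^t\|<1$ or $\|(Q-S)^t\|<1$ for some $t$. Then $\|Q\|<1$, and under random sweep the gradient of $\pi f$ and the information bound are*
$$g_{(r)}=(I-Q-S)^{-1}\bar f=\sum_{s=0}^\infty(Q+S)^s\bar f,$$
$$B_{(r)}=\langle\bar f,(I-Q-S)^{-1}\bar f\rangle=\sigma_f^2+\sum_{s=1}^\infty\langle\bar f,(Q+S)^s\bar f\rangle .$$
*We have $B_{(d)}\le B_{(r)}\le2B_{(d)}$. If the sampler is also positive Harris recurrent, then local asymptotic normality holds, and $B_{(r)}$ is the minimal asymptotic variance of regular estimators in the sense of Propositions 1(b) and 2.*

## 5 Discussion

In this section we assume $\|Q\|<1$.

**The sign of $S$.** Lemma 5 and Theorem 2 of GMW are stated with $I-Q+S$, although the calculation in their proof of Lemma 5 ends with $I-Q-S$. Since $S\ge0$,
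$$\langle\bar f,(I-Q+S)^{-1}\bar f\rangle\le B_{(d)}\le B_{(r)} .$$
Their expression is therefore a valid lower bound, but it need not be the minimum, and their ordering of the two bounds must be reversed. If the conditional distributions have no atoms, then $S=0$ and the bounds agree, as GMW state.

**Recorded indices.** If the $J_i$ are recorded under random sweep, the conditional expectation in (2.1) disappears, and the same proofs give the bound $B_{(d)}$. This explains why $Q$ appears in Theorem 1. With known indices, the information depends only on how often each component is updated.

**The empirical estimator.** The factor-two comparison in GMW is unaffected by the sign, and it has a direct proof for stationary chains. Let $f$ be nonconstant and $E_nf=n^{-1}\sum_{i=1}^nf(X^i)$. Under deterministic sweep with target $(1+\theta h)\pi$, this estimator has mean $\pi f+\theta\langle h,\bar f\rangle$. Differentiating at $\theta=0$ gives
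$$\langle h,\bar f\rangle=\operatorname{Cov}\Big(E_nf,\ h(X^0)+\sum_{i=1}^n\xi_i(h)\Big).$$
An asymptotic form of this identity appears in Berg, Zhu and Clayton (2019, Corollary 1). The second argument of the covariance has variance $\|h\|^2+n\|h\|_{(d)}^2$. Applying the Schwarz inequality and letting $h\to g_{(d)}$, we obtain
$$\operatorname{Var}E_nf\ge \frac{B_{(d)}^2}{\|g_{(d)}\|^2+nB_{(d)}} .$$
Thus $\sigma_{(d)}^2=\liminf n\operatorname{Var}E_nf$ is at least $B_{(d)}$. Under random sweep, $n\operatorname{Var}E_nf$ converges to
$$\sigma_{(r)}^2=\sigma_f^2+2\sum_{s=1}^\infty\langle\bar f,Q^s\bar f\rangle=2B_{(d)}-\sigma_f^2\le2\sigma_{(d)}^2-\sigma_f^2 .$$

## 6 An example

Let $\pi$ be uniform on $\{-1,1\}^2$ and let $f(x)=x_1$. Both samplers are finite and irreducible, and $\|Q\|=1/2$. Here $Q_1f=0$, $Q_2f=f$ and $r_1=r_2=1/2$, so $Qf=f/2$ and $Sf=f/8$. Hence
$$B_{(d)}=2,\qquad B_{(r)}=8/3,\qquad \sigma_{(r)}^2=3 .$$
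The formula in Theorem 2 of GMW gives $8/5$ for $B_{(r)}$.

The value $8/3$ can be checked without Lemma 3. For the target $(1+\theta x_1)\pi$, the expectation of $f$ is $\theta$. One step of the random sweep flips the first component, flips the second, or stays put, with probabilities
$$\frac{1-\theta x_1}{4},\qquad\frac14,\qquad\frac{2+\theta x_1}{4}.$$
The Fisher information per step at $\theta=0$ is $1/4+1/8=3/8$. Even in this one-parameter submodel, no regular estimator has asymptotic variance below $8/3$.

The empirical estimator has efficiency $8/9$ in this example. So its efficiency under random sweep can be well above one half when $\pi$ has atoms.

## 7 Proofs

We write $\mathrm i$ for the imaginary unit.

**Proof of Proposition 1.** Fix $h\in H$, and write $\xi_i=\xi_i(h)$, $\Delta_n=\Delta_n(h)$ and $v=\|h\|_*^2$.

*Expansion.* Choose $\delta>0$ with $\delta\sup|h|\le1/4$. For complex $|z|\le\delta$, the function $\ell_i$ in (2.1) is holomorphic and $|\ell_i(z)-1|\le2/3$. By Cauchy's estimates,
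$$\log\ell_i(z)=z\xi_i-\tfrac12z^2\gamma_i+O(|z|^3),\qquad\gamma_i=\xi_i^2-\ell_i''(0),$$
where $\gamma_i$ and the implied constant are bounded uniformly in $i$ and in the path.

Put $\Lambda_n(z)=\prod_{i=1}^n\ell_i(n^{-1/2}z)$. If the chain starts in its target, include the further factor $1+n^{-1/2}zh(X^0)$. For real $\theta$ we then have $\Lambda_n(\theta)=dP_{n,\theta h}/dP$. With $V_n=n^{-1}\sum_{i=1}^n\gamma_i$,
$$\Lambda_n(z)=\exp\big(z\Delta_n-\tfrac12z^2V_n+O(n^{-1/2})\big), \tag{7.1}$$
uniformly over paths and over $z$ in any fixed disc.

The variables $V_n$ are uniformly bounded, and $V_n\to v$ in probability. To see this, note that $\ell_i(\theta)$ has conditional mean $1$ given the past, so $\ell_i''(0)$ has conditional mean $0$. Split the $\gamma_i$ into consecutive blocks of length $m$. The conditional mean of the average over block $q$, given the past of that block, is thus $\psi(X^{(q-1)m})$ for a bounded $\psi$ with $\pi\psi=v$. The deviations from these conditional means are bounded and orthogonal, so their average tends to $0$ in $L_2$. The ergodic theorem applied to $\psi$ now gives $V_n\to v$.

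*Continuation.* Let $Y_n$ be complex statistics with $|Y_n|\le1$. Suppose there is an entire function $F$ such that the expectation of $Y_n$ under $P_{n,\theta h}$ tends to $F(\theta)$ for every real $\theta$. We claim that, for real $u$,
$$\mathbb E\,Y_ne^{-\mathrm iu\Delta_n}\to F(-\mathrm iu)\,e^{-u^2v/2}. \tag{7.2}$$
On a fixed disc about $0$ and for large $n$, (7.1) gives $|\Lambda_n(z)|\le C\Lambda_n(\operatorname{Re}z)$, and the right side has expectation $C$. So the holomorphic functions $F_n(z)=\mathbb E\,Y_n\Lambda_n(z)$ are uniformly bounded on the disc. They converge to $F$ at real points, and hence everywhere by Vitali's theorem. Take $z=-\mathrm iu$. By (7.1), $\Lambda_n(-\mathrm iu)$ is $e^{-\mathrm iu\Delta_n}$ times a uniformly bounded factor that tends to $e^{u^2v/2}$ in probability. This proves (7.2).

*Part (a).* Taking $Y_n=1$ in (7.2) gives $\Delta_n\Rightarrow N(0,v)$. The expansion of the log likelihood ratio is (7.1) at $z=1$.

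*Part (b).* Let $T_n$ be regular, and let $\varphi$ be the characteristic function of its limit $L$. Put $U_n=n^{1/2}(T_n-\pi f)$ and $c=\langle h,\bar f\rangle$. Regularity says that $U_n\Rightarrow L+\theta c$ under $P_{n,\theta h}$. Apply (7.2) with $Y_n=e^{\mathrm iuU_n}$ and $F(\theta)=\varphi(u)e^{\mathrm iu\theta c}$ to get
$$\mathbb E\,e^{\mathrm iu(U_n-\Delta_n)}\to\varphi(u)\exp\big(u^2c-\tfrac12u^2v\big).$$
By Lévy's theorem the limit is a characteristic function. Now let $h\to g$ in $L_2(\pi)$. Both $c=\langle h,g\rangle_*$ and $v=\|h\|_*^2$ tend to $B$. By Lévy's theorem again, $\varphi(u)e^{u^2B/2}$ is a characteristic function, which is the assertion. ∎

**Proof of Proposition 2.** Take $g_a\in H$ with $g_a\to g$ in $L_2(\pi)$. By Proposition 1(a),
$$\lim_n\mathbb E\min\big(1,|\Delta_n(g_a-g_b)|\big)\le\|g_a-g_b\|_* .$$
Let $a=a(n)\to\infty$ so slowly that, for large $n$, this expectation is at most $\|g_a-g_b\|_*+1/a$ for all $b\le a$. Then $Z_n=\Delta_n(g_{a(n)})$ satisfies
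$$\limsup_n\mathbb E\min\big(1,|Z_n-\Delta_n(g_b)|\big)\le\|g-g_b\|_*\quad\text{for every }b.$$
Fix $h\in H$. By linearity of $\Delta_n$ and Proposition 1(a), and letting $b\to\infty$, the pair $(Z_n,\Delta_n(h))$ converges in law to a centered normal pair $(Z,\Delta)$. Its variances are $B$ and $v=\|h\|_*^2$, and its covariance is $c=\langle h,g\rangle_*=\langle h,\bar f\rangle$.

We finish with the calculation of Le Cam's third lemma. By (7.1), $\Lambda_n(1)^2\le C\Lambda_n(2)$, so $\Lambda_n(1)$ is uniformly integrable. Therefore
$$\mathbb E\,e^{\mathrm iuZ_n}\Lambda_n(1)\to\mathbb E\,e^{\mathrm iuZ+\Delta-v/2}=e^{\mathrm iuc-u^2B/2}.$$
Thus $Z_n\Rightarrow N(c,B)$ under $P_{nh}$, and $T_n=\pi f+n^{-1/2}Z_n$ is regular with limit law $N(0,B)$. ∎

**Proof of Lemma 1.** The function $Q_jh$ does not depend on the $j$-th component, so $\xi_j(h)=(h-Q_jh)(X^j)$ for $j=1,\dots,k$. Under stationarity its second moment is $\|h-Q_jh\|^2=\langle h,(I-Q_j)h\rangle$. Average over $j$. ∎

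**Proof of Lemma 2.** Multiply $W_s$ on the right by $kQ=\sum_jQ_j$. In each product, the new factor either differs from the last one or is absorbed by it. Hence
$$W_s\,kQ=W_{s+1}+W_s,\qquad W_1=kQ .$$
With $A=(kQ-I)/(k-1)$, this gives $(k-1)^{-s}W_s=\frac k{k-1}QA^{s-1}$. Since $\frac k{k-1}(I-Q)=I-A$, the sum telescopes:
$$(I-Q)\Big(I+\sum_{s=1}^N\frac{W_s}{(k-1)^s}\Big)=I-Q+Q\sum_{s=1}^N(A^{s-1}-A^s)=I-QA^N .$$
By the spectral theorem, $\|QA^N\|$ is at most the maximum of $\lambda\,|(k\lambda-1)/(k-1)|^N$ over $0\le\lambda\le\|Q\|$. These continuous functions decrease pointwise to $0$, so they converge uniformly by Dini's theorem. Multiply by the bounded operator $(I-Q)^{-1}$ to conclude. ∎

**Proof of Theorem 1.** Since $Q$ is selfadjoint, $\|Q\|^t=\|Q^t\|<1$. By Lemma 1 and polarization, (2.3) reads $(I-Q)g=\bar f$. Its unique solution is $g_{(d)}$, and $\|g_{(d)}\|_{(d)}^2=\langle\bar f,g_{(d)}\rangle$. Lemma 2 gives the two series, and Propositions 1 and 2 give the last sentence. ∎

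**Proof of Lemma 3.** Write $(X,J,Y)$ for $(X^0,J_1,X^1)$ under stationarity, and put $U=Q_Jh(X)$. As in Lemma 1, $\mathbb E_\pi(h(Y)-U)^2=\langle h,(I-Q)h\rangle$. By (2.2), the score is the conditional mean of $h(Y)-U$ given $(X,Y)$. Hence
$$\|h\|_{(r)}^2=\langle h,(I-Q)h\rangle-\mathbb E_\pi\operatorname{Var}(U\mid X,Y).$$
The conditional variance vanishes unless $Y=X$. Given $X=x$, this event has probability $r(x)/k$, and on it $U$ equals $Q_jh(x)$ with probability $r_j(x)/r(x)$. Therefore
$$\mathbb E_\pi\operatorname{Var}(U\mid X,Y)=\frac1k\int\Big(\sum_jr_j(Q_jh)^2-\frac1r\Big(\sum_jr_jQ_jh\Big)^2\Big)d\pi=\langle h,Sh\rangle .$$
This proves the formula and shows that $S\ge0$.

Given $J$ and $X_{-J}$, the variables $h(X)$ and $h(Y)$ are independent and identically distributed with mean $U$. Since a conditional mean minimizes squared error,
$$\langle h,Sh\rangle\le\mathbb E_\pi\Big(U-\frac{h(X)+h(Y)}2\Big)^2=\tfrac12\mathbb E_\pi(h(Y)-U)^2=\tfrac12\langle h,(I-Q)h\rangle . \qquad ∎$$

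**Proof of Theorem 2.** By selfadjointness, the hypothesis says that $\|Q\|<1$ or $\|Q-S\|<1$. In the second case Lemma 3 gives
$$(1-\|Q-S\|)I\le I-Q+S\le\tfrac32(I-Q),$$
so $\|Q\|<1$ in both cases. Lemma 3 also gives $0\le Q+S\le\frac12(I+Q)$, whence $\|Q+S\|<1$. Equation (2.3) reads $(I-Q-S)g=\bar f$, and the Neumann series gives the formulas for $g_{(r)}$ and $B_{(r)}$. Inverting $\frac12(I-Q)\le I-Q-S\le I-Q$ yields $B_{(d)}\le B_{(r)}\le2B_{(d)}$. The last sentence follows from Propositions 1 and 2. ∎
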